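# On the Price of Delayed Feedback for the Maximum Age-of-Information over Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station sends status updates to $N$ users over independent erasure channels with success probabilities $p_i$. With instantaneous acknowledgements, the least time-averaged *maximum* Age-of-Information (AoI) is known to be $S=\sum_i 1/p_i$. We ask what happens when acknowledgements take $d$ slots. For uncoded scheduling, with the $p_i$ bounded away from $0$ and $1$, we determine the increase over $S$ up to a factor $1+o(1)$ as $\min\{N,d\}\to\infty$. For $d\le N$ it is $d\,(\kappa\ln\min\{d,N/d\}+\ln^* d)$. For $d>N$, including the absence of feedback, it is $\min_r\{(r-1)d+B\ln^{(r)}N\}$. Here $\kappa$ and $B$ are explicit functions of the $p_i$. The penalty thus changes form at $d=\sqrt N$. When $d=\Theta(N)$, the optimum is asymptotic to $d\ln^*N$, whatever the channel parameters. The lower bounds hold for all randomized, history-dependent policies. They are attained by round robin combined with escalating repetitions to the oldest users.

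**Index Terms.** Age-of-Information, Scheduling, Delayed Feedback, Iterated Logarithm.

## I. Introduction

A distributed control task is often only as reliable as its most outdated participant. The relevant measure of freshness is then the largest Age-of-Information among the user equipments (UEs) served by a base station (BS). Srivastava, Sinha and Jagannathan [1] minimized the time average of this quantity over erasure channels. They proved that the Max-Age policy (MA), which always serves the oldest UE, is exactly optimal, with cost $\sum_i 1/p_i$.

MA needs to know whether one packet arrived before it sends the next. On links with short slots or long round trips, many packets leave before the first acknowledgement returns. For the *average* AoI this costs at most a constant factor, since even uniformly random scheduling keeps each mean age of order $N$. The maximum AoI is decided by the few unluckiest UEs, and the BS can find them only through feedback.

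In this paper we determine the price of a feedback delay of $d$ slots. We assume success probabilities bounded away from $0$ and $1$, and let $\min\{N,d\}\to\infty$. In **Problem (1)**, $d\le N$, and we seek the leading term of the *excess* over $\sum_i 1/p_i$, which may be tiny compared with the total. In **Problem (2)**, $d>N$, and the excess dominates the total. We solve both with sharp constants for heterogeneous channels.

*Related Work.* Kadota et al. [2] study the average AoI on these channels with instantaneous feedback. Bhattacharjee and Sinha [3] study the maximum AoI on adversarial channels. Zhao and Kadota [4] and Zhu et al. [5] give lower bounds and policies under delayed or missing feedback, for weighted sums of ages. We know of no earlier characterization of the maximum AoI under delayed feedback.

Closer to our methods is the analysis of the resequencing buffer in selective-repeat ARQ [6]. Ghaderi and Towsley [7] show that its mean occupancy is $\Theta(d\log d)$ for a window of $d$ packets. Our term $d\ln d$ has the same origin, although [7] analyses a fixed protocol. Sending more copies of a packet after each failure goes back to Weldon [8]. The tower-type recursion that produces $\ln^*$ is familiar from parallel load balancing [9] and from learning with few rounds of adaptivity [10]. We borrow it for both upper and lower bounds, and Problem (2) is close in spirit to the tradeoffs of [10].

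Our main new argument is the steady-state converse for Problem (1). It uses the linear drift identity behind the Bellman solution of [1] to bound the excess of *every* policy from below by a resequencing buffer. It also charges each repetition at its cost in age.

Section II describes the model. Sections III and IV treat the two problems, and Section V concludes. Supporting proofs are in the Appendix.

## II. System Model

In each slot $t\ge1$ the BS sends a fresh packet to one UE $a(t)\in\{1,\dots,N\}$. The packet is delivered with probability $p_{a(t)}$, independently of everything else. Let $Z(t)$ be the indicator of delivery. The age $h_i(t+1)$ equals $1$ if UE $i$ has a delivery in slot $t$, and $h_i(t)+1$ otherwise. The initial ages are fixed and finite.

A policy with *feedback delay* $d\in\{1,2,\dots,\infty\}$ chooses $a(t)$ from the outcomes $Z(v)$, $v\le t-d$, and private randomness. Idling cannot help, since the BS may send a packet and ignore its outcome. With $H(t)=\max_i h_i(t)$, define
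$$
\lambda^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E H(t),\qquad \lambda^*(d)=\inf_\pi\lambda^\pi .
$$
The case $d=1$ is the problem of [1], where this cost is called the peak-AoI.

Throughout, $\alpha\in(0,1/2]$ is fixed and
$$
1-\alpha\ge p_1\ge\dots\ge p_N\ge\alpha. \tag{1}
$$
Put $\ell_i=-\ln(1-p_i)$, which lies in $[\alpha,\beta]$ with $\beta=\ln(1/\alpha)$, and
$$
S=\sum_i\frac1{p_i},\qquad B=\sum_i\frac1{\ell_i},\qquad \kappa=\frac1S\sum_i\frac1{p_i\ell_i}.
$$
We write $\ln^{(r)}$ for the $r$-fold logarithm, and $\ln^*x$ for the least $r\ge0$ with $\ln^{(r)}x\le1$.

In the proofs, $\varepsilon>0$ is small and fixed, and $\min\{N,d\}$ is sufficiently large in terms of $\alpha$ and $\varepsilon$. Constants in $O(\cdot)$ depend only on $\alpha$. Those in $O_\varepsilon(\cdot)$, and $c_\varepsilon>0$, may also depend on $\varepsilon$. Each theorem follows by letting $\varepsilon\to0$.

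## III. Minimizing the Maximum AoI with Short Feedback Delay

In this section $d\le N$. Define
$$
y=\min\{d,N/d\},\qquad \Psi=d\,(\kappa\ln y+\ln^*d).
$$

> **Theorem 1 (Short delay).** As $d\to\infty$, uniformly over $N\ge d$ and channels satisfying (1),
> $$\lambda^*(d)=S+(1+o(1))\,\Psi .$$

*Explanation.* About $d$ UEs await feedback at any time. Ordinary retransmission reduces the number of unlucky ones by a constant factor per round trip. Sending several packets to a UE at once is faster. However, spending a fraction $\rho$ of the slots in this way raises the age by order $\rho N$, so the BS can afford about $d^2/N$ repetitions per round trip. It takes about $\kappa\ln y$ round trips to reduce $d$ unlucky UEs to $\max\{1,d^2/N\}$. Repetition clears these in at most about $\ln^*d$ more.

### A. The Max-Age Rescue Policy

We define the policy for every $d$, since Section IV also uses it. Its parameters are $\Psi$, an integer $R\ge0$ and a number $z_0$. With $z_{j+1}=e^{z_j}$ and the convention $0\cdot\infty=0$, we require
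$$
Rd\le\Psi,\qquad z_0\ge\ln(2/\varepsilon),\qquad z_R\ge\min\{d,N\}. \tag{2}
$$
Set $A_0=1+2/\alpha$ and
$$
k=1+\Big\lceil\frac{\max\{1,N/d\}}{\varepsilon}\Big\rceil,\quad
J=\Big\lceil\frac2\varepsilon\Big\rceil,\quad
b=\Big\lfloor\frac{\varepsilon\min\{d,N\}}{kJ}\Big\rfloor,\quad
n_*=\Big\lfloor\frac{b}{A_0z_0}\Big\rfloor .
$$

> **MAR (Max-Age Rescue).** Reserve every $k$-th slot, and deal the reserved slots cyclically to $J$ lanes. In the remaining *ordinary* slots, run a background schedule that uses only its own outcomes.
>
> Rescue run $j$ starts at slot $j\lceil\varepsilon\Psi\rceil$ and uses lane $j \bmod J$. Its targets are the $n_*$ oldest UEs at that slot. It has $R$ rounds, each consisting of $d$ waiting slots followed by $\lceil\varepsilon d\rceil$ active slots. If $n\ge1$ targets have not yet had a delivery from this run, the round sends $\lfloor b/n\rfloor$ packets to each of them.

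The waiting slots ensure that the required feedback has arrived. Each active period contains at least $b$ slots of its lane. A run lasts at most $2\Psi$ slots, so runs in the same lane do not overlap. Unused reserved slots are filled arbitrarily. If $R=0$, then $n_*=0$ and there are no runs.

Two estimates follow from the definitions. First,
$$
n_*+1\ge\frac{b+1}{2A_0z_0}\ge c_\varepsilon\frac{\min\{d^2/N,\,N\}}{z_0}. \tag{3}
$$
Second, from any starting slot, the next $x$ ordinary slots occupy at most
$$
(1+\varepsilon\min\{1,d/N\})\,x+1 \tag{4}
$$
slots in all.

Let $C(u)$ be the least integer $x\ge0$ such that at most $n_*$ UEs have no delivery in $[u,u+x)$. Let $\tilde C(u)$ be the same quantity for the background schedule alone, with time counted in ordinary slots.

> **Proposition 2.** Assume (2), that $\Psi\to\infty$, and that each $C(u)$ has finite mean. Then
> $$\lambda^{\mathsf{MAR}}\le\limsup_{T\to\infty}\frac1T\sum_{u=1}^T\mathbb E C(u)+Rd+O(\varepsilon\Psi).$$

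The proof is in Appendix A.

For $d\le N$ the background schedule is a *pipelined round robin*. Jobs $1,2,\dots$ belong to UEs $1,\dots,N,1,\dots$ in cyclic order. In ordinary slot $t$, the BS serves the job of ordinary slot $t-d$ again if that packet was erased. Otherwise it starts the next job.

> **Proposition 3.** Let $d\le N$ and $n_*+1\ge c_\varepsilon d/y$. Under pipelined round robin,
> $$\sup_u\mathbb E\tilde C(u)\le S+\frac{d\ln y}{\alpha}+O_\varepsilon(d),\qquad
> \limsup_{T\to\infty}\frac1T\sum_{u=1}^T\mathbb E\tilde C(u)\le S+\kappa d\ln y+O_\varepsilon(d).$$

The proof is in Appendix B.

*Proof of the upper bound in Theorem 1.* Take $R=\ln^*d$ and $z_0=\ln(2/\varepsilon)$, which satisfy (2). Since $d/y=\max\{1,d^2/N\}$, (3) gives the hypothesis of Proposition 3.

Apply its second bound to the ordinary starting slots. Apply its first bound to the reserved starting slots, whose density is at most $\varepsilon$. By (4), the average of $\mathbb EC(u)$ is at most
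$$
(1+\varepsilon d/N)\big(S+\kappa d\ln y+O(\varepsilon\Psi)+O_\varepsilon(d)\big)+1 .
$$
Now $Sd/N=O(d)$ and $d=o(\Psi)$. Proposition 2 gives $\lambda^{\mathsf{MAR}}\le S+(1+O(\varepsilon))\Psi$. ∎

### B. A Converse for All Policies

Let $\mathcal F_t$ be generated by $Z(v)$, $v<t$, and $a(v)$, $v<t+d$. Every policy satisfies
$$
\mathbb P(Z(t)=1\mid\mathcal F_t)=p_{a(t)}. \tag{5}
$$
A *block* is an interval of at most $d$ slots. If a block starts at $t$, its schedule is $\mathcal F_t$-measurable. By (5), its outcomes are conditionally independent given $\mathcal F_t$. A *repeat* is a slot whose UE was scheduled earlier in the same block. A UE *survives* an interval if it has no delivery there.

> **Lemma 4 (Survival).** Let $d$ be arbitrary, and condition on $\mathcal F_t$. Suppose a block starting at $t$ has at most $D$ repeats, where $D\ge1$. Take an $\mathcal F_t$-measurable set of at least $n$ UEs, all with $\ell_i\le\bar\ell$, where $\bar\ell\in[\alpha,\beta]$. Let $Y$ of them survive the block, and put $A=4\beta+5$.
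>
> (a) If $n\ge D/\varepsilon$, then $Y\ge ne^{-\bar\ell(1+2\varepsilon)}$ except with probability $O_\varepsilon(1/D)$.
>
> (b) If $n=AD/z$ with $z\ge A$, then $Y\ge AD/e^{z}$ except with probability at most $2e^z/D$.

*Proof.* Suppose the set has $n'\ge n$ members. They are scheduled at most $n'+D$ times in total. By convexity, the mean $\mu$ of $Y$ satisfies
$$
\mu\ge n'e^{-\bar\ell(1+D/n')}\ge ne^{-\bar\ell(1+D/n)}.
$$
Since $Y$ is a sum of independent indicators, its variance is at most $\mu$.

In (a), $\mu\ge ne^{-\bar\ell(1+\varepsilon)}\ge De^{-2\beta}$. Apply Chebyshev's inequality to $\{Y<e^{-\bar\ell\varepsilon}\mu\}$.

In (b), $\bar\ell(1+z/A)\le z/2$ and $2z\le e^{z/2}$, so $\mu\ge2ADe^{-z}$. Apply Chebyshev's inequality to $\{Y<\mu/2\}$. ∎

We next pass to a stationary system. Let $d\le N$ and $\lambda^\pi<\infty$. View the sequence $(a(t),Z(t))$ from a uniformly random slot in $\{1,\dots,T\}$, extending it arbitrarily to nonpositive times. The space $(\{1,\dots,N\}\times\{0,1\})^{\mathbb Z}$ is compact, so these laws have a subsequential weak limit as $T\to\infty$. This limit is stationary.

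Property (5) passes to the limit, because it can be tested against functions of finitely many coordinates. Define the ages in the limit from the past deliveries. Each $\min\{H(0),n\}$ depends on finitely many coordinates, so $\mathbb EH(0)\le\lambda^\pi$. It therefore suffices to bound
$$
\mathcal E=\mathbb EH(0)-S
$$
from below in the stationary system.

Let $s_i(t)=t-h_i(t)$ be the slot of the latest delivery to UE $i$, and let $m(t)=\min_i s_i(t)$. Give each delivery to UE $i$ the *weight* $1/p_i$. A delivery is *superseded* by the next delivery to the same UE. Let $Q(t)$ be the total weight of the deliveries in $[m(t),t)$ that were superseded before slot $t$. This is the analogue of a resequencing buffer.

> **Lemma 5.** In the stationary system:
>
> (a) $\mathbb EQ(0)\le(1+\varepsilon)\mathcal E+O_\varepsilon(1)$.
>
> (b) If $d\le N/2$, the expected number of repeats in a fixed block is at most $2d\mathcal E/(\alpha N)$.
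>
> (c) For every $f:\{1,\dots,N\}\to[0,1/\alpha]$,
> $$\mathbb Ef(a(0))\ge\frac1S\sum_i\frac{f(i)}{p_i}-O\big(\mathcal E/N+N^{-1/2}\big).$$

The proof is in Appendix C. By (b), a good policy makes few repeats. By Lemma 4, it then leaves some old UE unserved for a long time. This makes $Q$ large, and (a) converts $Q$ into age.

*Proof of the lower bound in Theorem 1.* We may assume $\mathcal E\le\Psi$. Put $\Lambda=\ln y+\ln^*d$, so that $\Lambda\to\infty$ and $\Psi=\Theta(d\Lambda)$.

*Step 1: there are few repeats.* By Lemma 5(b), the expected number of repeats in a block is $O(\Lambda d^2/N)=O(\Lambda d/y)$. This is also true when $d>N/2$, since then $y<2$. Set
$$
D=\Lambda^3d/y\ge\Lambda^3 .
$$
By Markov's inequality, with probability $1-O(1/\Lambda)$ each of the first $O(\Lambda)$ blocks $[jd,(j+1)d)$, $j\ge0$, has at most $D$ repeats.

*Step 2: old UEs survive.* Split the UEs into $K=\lceil1/\varepsilon\rceil$ intervals $I_1,\dots,I_K$ whose sizes differ by at most one. Let $\bar\ell_c=\max_{i\in I_c}\ell_i$. The *cohort* of $I_c$ consists of its $n_0=\lfloor\varepsilon d/K\rfloor$ oldest UEs at slot $0$.

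Apply Lemma 4(a) to the survivors of this cohort for
$$
R_c'=\max\Big\{0,\Big\lfloor\frac{\ln(\varepsilon n_0/D)}{\bar\ell_c(1+2\varepsilon)}\Big\rfloor\Big\}
\ge\frac{\ln y}{\bar\ell_c(1+2\varepsilon)}-O_\varepsilon(\ln\Lambda)
$$
consecutive blocks. We have $R_c'=O(\Lambda)$, so the total failure probability is $O_\varepsilon(\Lambda/D)=o(1)$. At least $\min\{n_0,D\}$ members survive. Since $n_0/D\ge c_\varepsilon/\Lambda^3$, this number is at least $AD/\Lambda^4$.

Put $\zeta_0=\Lambda^4$ and $\zeta_{j+1}=e^{\zeta_j}$. Let $R''$ be the number of $j\ge1$ with $\zeta_j\le\sqrt D$, so that $R''\le\ln^*D=O(\Lambda)$. Apply Lemma 4(b) for $R''$ further blocks. After the $j$-th of these, at least $AD/\zeta_j>0$ members survive. The total failure probability is at most $2R''/\sqrt D=o(1)$.

Since $\zeta_{R''+1}>\sqrt D$,
$$
R''\ge\ln^*\sqrt D-\ln^*(\Lambda^4)-1 .
$$
If $y\le\sqrt d$, then $D\ge\sqrt d$ and $\ln^*\sqrt D\ge\ln^*d-1$. If $y>\sqrt d$, then $\ln^*d=o(\Lambda)$. In both cases $R''\ge\ln^*d-o(\Lambda)$.

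Thus $R_c=R_c'+R''$ is $O(\Lambda)$ and satisfies
$$
R_c\ge\frac{\ln y}{\bar\ell_c}+\ln^*d-O(\varepsilon\Lambda). \tag{6}
$$
On an event $\mathcal A$ of probability $1-o(1)$, for every $c$ some member of the cohort of $I_c$ survives $[0,R_cd)$.

*Step 3: survivors fill the buffer.* Consider the deliveries to $I_c$ during $[0,d)$, omitting the first delivery to each cohort member. Let $V_c$ be their total weight. Each of them supersedes a delivery of the same weight, made later than $s_i(0)$ for every cohort member $i$.

On $\mathcal A$, a surviving member $i$ keeps $m(t)\le s_i(0)$ for $0\le t\le R_cd$. These superseded deliveries therefore count in each of $Q(d),Q(2d),\dots,Q(R_cd)$.

Split $Q(0)$ according to the block $[-jd,-(j-1)d)$ in which each delivery was superseded. Stationarity then gives
$$
\mathbb EQ(0)\ge\sum_cR_c\,\mathbb E[V_c\mathbf 1_{\mathcal A}].
$$
By (5), the expected weight delivered to $I_c$ in one slot is $\mathbb P(a(0)\in I_c)$. Hence
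$$
\mathbb E[V_c\mathbf 1_{\mathcal A}]\ge d\,\mathbb P(a(0)\in I_c)-n_0/\alpha-o(d).
$$
Let $f(i)=1/\bar\ell_c$ for $i\in I_c$. Using (6) and $Kn_0\le\varepsilon d$, we obtain
$$
\mathbb EQ(0)\ge d\big(\ln y\cdot\mathbb Ef(a(0))+\ln^*d\big)-O(\varepsilon\Psi). \tag{7}
$$

*Step 4: the constant.* The sequence $1/\ell_i$ is monotone and bounded, so its oscillations over the intervals $I_c$ sum to $O(1)$. Consequently $S^{-1}\sum_if(i)/p_i\ge\kappa-O(\varepsilon)$. Also $\mathcal E/N=O(\Lambda/y)$. Lemma 5(c) and $f\ge0$ give
$$
\mathbb Ef(a(0))\ge\kappa-O(\varepsilon)-O(\min\{1,\Lambda/y\}).
$$
Since $\min\{1,\Lambda/y\}\ln y\le\ln\Lambda=o(\Lambda)$, (7) yields $\mathbb EQ(0)\ge(1-O(\varepsilon))\Psi$. By Lemma 5(a), $\mathcal E\ge(1-O(\varepsilon))\Psi$. ∎

### C. The Need for Repetition

A natural adaptation of MA serves the oldest UE that has no packet awaiting feedback. The next result applies to this rule.

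> **Proposition 6.** Assume (1), $d\le N$ and $d\to\infty$. Every policy that never schedules a UE twice in $d$ consecutive slots has
> $$\lambda^\pi\ge S+(1-o(1))\,\frac{d\ln d}{\ell_1}.$$

*Proof.* We may assume the cost is finite. The stationary system has no repeats. Use a single cohort, the $n_0=\lfloor\varepsilon d\rfloor$ oldest UEs, and apply Lemma 4(a) with $D=\ln^2d$. With probability $1-o(1)$, some member survives
$$
R'=\Big\lfloor\frac{\ln(\varepsilon n_0/D)}{\ell_1(1+2\varepsilon)}\Big\rfloor
$$
blocks. Step 3 gives $\mathbb EQ(0)\ge(1-O(\varepsilon))R'd$, and Lemma 5(a) completes the proof. ∎

For identical channels and $d=\lfloor N^\gamma\rfloor$ with $1/2<\gamma<1$, such a policy therefore has at least $\gamma/(1-\gamma)-o(1)$ times the optimal excess. For $d=\lfloor N/2\rfloor$ its cost is $\Omega(N\ln N)$, while the optimum is $\Theta(N\ln^*N)$.

## IV. Minimizing the Maximum AoI with Long Feedback Delay

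Now let $N<d\le\infty$, and redefine
$$
\Psi=\min_{1\le r\le\ln^*N}\big\{(r-1)d+B\ln^{(r)}N\big\}. \tag{8}
$$
Since $B\ge N/\beta$, we have $\Psi/N\ge\min_r\{r-1+\beta^{-1}\ln^{(r)}N\}\to\infty$. In particular $S=o(\Psi)$.

> **Theorem 7 (Long delay).** As $N\to\infty$, uniformly over $N<d\le\infty$ and channels satisfying (1),
> $$\lambda^*(d)=(1+o(1))\,\Psi .$$

*Proof of the upper bound.* Let $r$ attain the minimum in (8). Use MAR with $R=r-1$ and $z_0=\ln(2/\varepsilon)\ln^{(r-1)}N$, which satisfy (2).

For the background schedule, list the pairs $(i,j)$, $j\ge1$, in increasing order of the key $j\ell_i$, and serve their UEs in that order. Suppose $x$ consecutive entries have keys spanning an interval of length $\theta$. Then $x\le B\theta+N$, and UE $i$ appears at least $\theta/\ell_i-1$ times. It survives these entries with probability at most $e^{\beta-\theta}=O(e^{-x/B})$.

Markov's inequality gives
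$$
\mathbb P(\tilde C(u)>x)=O\Big(\frac{N}{n_*+1}e^{-x/B}\Big).
$$
Summing this tail and using (3),
$$
\mathbb E\tilde C(u)\le B\ln\frac N{n_*+1}+O(N)\le B\ln^{(r)}N+O_\varepsilon(N).
$$
By (4) and Proposition 2, $\lambda^{\mathsf{MAR}}\le(1+O(\varepsilon))\Psi$.

*Proof of the lower bound.* Let $T=\lfloor(1-\varepsilon)\Psi\rfloor$. We show that, under any policy, some UE survives any given interval of $T$ slots with probability $1-o(1)$. This gives $\mathbb EH(t)\ge(1-o(1))T$ for all $t>T$.

Now define $r$ by $T=(r-1)d+x$ with $0\le x<d$, taking $r=1$ if $d=\infty$. For finite $d$ we have $\Psi\le(\ln^*N-1+1/\alpha)d$, so $r\le\ln^*N$ for large $N$.

Put $L=\ln^{(r)}N$. By (8), $T\le(1-\varepsilon)((r-1)d+BL)$, and therefore
$$
\varepsilon T\le x+\varepsilon(r-1)d\le(1-\varepsilon)BL. \tag{9}
$$
As $T/N\to\infty$, it follows that $L\to\infty$.

Split the interval into one block of length $x$ followed by $r-1$ blocks of length $d$. Suppose the first block schedules UE $i$ exactly $\nu_i$ times. By (9),
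$$
\sum_{i:\ \ell_i\nu_i>(1-\varepsilon/2)L}\frac1{\ell_i}\le\frac{x}{(1-\varepsilon/2)L}\le(1-\varepsilon/2)B .
$$
So at least $\alpha\varepsilon B/2$ UEs have $\ell_i\nu_i\le(1-\varepsilon/2)L$. The conditional mean number of survivors is at least $2n_1$, where
$$
n_1=\tfrac14\alpha\varepsilon B\,e^{-(1-\varepsilon/2)L}\ge c_\varepsilon N^{\varepsilon/2}.
$$
By Chebyshev's inequality, at least $n_1$ UEs survive with probability $1-o(1)$. This settles $r=1$.

If $r\ge2$, then (9) gives $d\le BL/\varepsilon$. Put $\zeta_j=\frac12\ln^{(r-j)}N$ for $1\le j\le r$. For large $N$,
$$
Ad/n_1=O_\varepsilon\big(Le^{(1-\varepsilon/2)L}\big)\le \tfrac12e^L=\zeta_1 .
$$
Also $\zeta_j\ge A$ and $e^{\zeta_j}\le\min\{\zeta_{j+1},\sqrt N\}$ for $j<r$.

Apply Lemma 4(b) with $D=d$ to each remaining block. At least $Ad/\zeta_j$ UEs survive the first $j$ blocks, and the total failure probability is at most $2r\sqrt N/d=o(1)$. Taking $j=r$ proves the claim. ∎

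*Discussion.* Under (1) and as $N\to\infty$, the theorems give the following values.

| Feedback delay | Optimal maximum AoI |
|---|---|
| $d=1$ (from [1]) | $S$ |
| $d\to\infty$, $d\le\sqrt N$ | $S+(1+o(1))\,\kappa d\ln d$ |
| $d=\lfloor N^\gamma\rfloor$, $1/2<\gamma<1$ | $S+(1+o(1))\,\kappa d\ln(N/d)$ |
| $d=\Theta(N)$ | $(1+o(1))\,d\ln^*N$ |
| $d=\Theta(N\ln N)$ | $(1+o(1))\min\{d,B\ln N\}$ |
| $d=\infty$ | $(1+o(1))\,B\ln N$ |

For the fourth row with $d>N$, the minimizer in (8) has $\ln^{(r)}N=O(\ln^*N)$, which forces $r\sim\ln^*N$.

Since $\lambda^*(d)$ is nondecreasing in $d$, the theorems also identify which delays are harmless: $\lambda^*(d)/S\to1$ if and only if $d=o(N/\ln^*N)$.

## V. Conclusion

For success probabilities bounded away from $0$ and $1$, we have found the leading term of the increase in the optimal maximum AoI caused by feedback delay, as $\min\{N,d\}\to\infty$. Round robin combined with repeated transmissions to the oldest UEs attains it.

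The results are asymptotic. Because $\ln^*$ grows so slowly, the terms of order $d$ that we neglect can be as large as $d\ln^*d$ at practical sizes. Finding those terms, and the exact optimum for a fixed delay such as $d=2$, remains open.

## VI. Appendix

### A. Proof of Proposition 2

Let $C_0(u)$ be the least $x$ such that every UE has a delivery in $[u,u+x)$. The age $H(t)$ counts the integers $u\le t$ for which some UE has no delivery in $[u,t)$. Each $u\ge1$ is counted for exactly $C_0(u)$ values of $t$. Fewer than $H(1)$ nonpositive integers are ever counted, each at most $C_0(1)$ times. Hence
$$
\sum_{t=1}^TH(t)\le H(1)\,C_0(1)+\sum_{u=1}^TC_0(u).
$$
It remains to show that $\mathbb EC_0(u)\le\mathbb EC(u)+Rd+O(\varepsilon\Psi)$. If $n_*=0$, then $C_0=C$ and we are done.

Otherwise, condition on the history before a run starts. Suppose at most $b/(A_0z_j)$ of its targets remain after $j$ rounds, as is true for $j=0$. In the next round each is sent at least $\lfloor A_0z_j\rfloor\ge2z_j/\alpha$ packets. It therefore remains with probability at most $e^{-2z_j}$. By Markov's inequality, more than $b/(A_0z_{j+1})$ targets remain with probability at most $e^{-z_j}$.

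By (2), $b/(A_0z_R)<1$. Since $z_{j+1}\ge z_j+1$, the run reaches all its targets except with conditional probability at most
$$
\sum_je^{-z_j}\le2e^{-z_0}\le\varepsilon .
$$

From slot $u+C(u)$ onward, at most $n_*$ UEs have had no delivery since $u$. They are older than all other UEs, so every run starting from then on targets all of them. The first such run starts within $\lceil\varepsilon\Psi\rceil$ slots and lasts $Rd+O(\varepsilon\Psi)$ slots.

If it fails, consider the next run in the same lane, which starts $J\lceil\varepsilon\Psi\rceil=O(\Psi)$ slots later, and so on. The expected number of failures is at most $\varepsilon/(1-\varepsilon)$. This proves the bound. ∎

### B. Proof of Proposition 3

Time is counted in ordinary slots. Job $j$ starts at slot $\sigma_j$ and is delivered at slot $\sigma_j+d(X_j-1)$. The $X_j$ are independent geometric variables, with mean $1/p_i$ for a job of UE $i$.

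Let $u$ be a fixed slot or the starting slot of a given job, and let $j_0$ be the first job started at or after $u$. At most $d$ earlier jobs are unfinished at $u$. Given the past, they need at most $d/\alpha$ further slots in expectation. Every slot in $[u,\sigma_{j_0+n})$ serves one of them or one of $j_0,\dots,j_0+n-1$. Thus, conditionally on the past,
$$
\mathbb E[\sigma_{j_0+n}-u]\le\frac d\alpha+\sum_{j=j_0}^{j_0+n-1}\mathbb EX_j. \tag{10}
$$

*One starting slot.* Fix $u$ and condition on the past. The jobs from $j_0$ to $j_1=j_0+N-1$ cover all UEs, and (10) gives $\mathbb E[\sigma_{j_1}-u]\le S+d/\alpha$.

Let $i(u)$ be the UE of job $j_1$. For $u>1$ this is also the UE of the last job started before $u$. Put $M=(d\ln y)/\alpha$. Let $\ell(u)=\ell_{i(u)}$ if $i(u)>M$, and $\ell(u)=\alpha$ otherwise.

For $0\le n<N$, job $j_1-n$ starts no later than $\sigma_{j_1}-n$. It is delivered at or after $\sigma_{j_1}+x$ only if $X_{j_1-n}-1\ge(x+n)/d$. If it belongs to UE $i$, this has probability at most $e^{-\ell_i(x+n)/d}$. By the ordering (1), $\ell_i\ge\ell(u)$ whenever $n\le M$.

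Take $x=d\,(\ln y/\ell(u)+v)$ with $v\ge0$. The expected number of such late jobs is at most
$$
\frac{e^{-\alpha v}}{y}\sum_{0\le n\le M}e^{-\alpha n/d}+e^{-\alpha v}\sum_{n>M}e^{-\alpha n/d}=O\Big(\frac dy\,e^{-\alpha v}\Big).
$$
By Markov's inequality, more than $n_*$ jobs are late with probability $O_\varepsilon(e^{-\alpha v})$. Integrating over $v$ and removing the conditioning gives
$$
\mathbb E\tilde C(u)\le S+d\ln y\cdot\mathbb E[1/\ell(u)]+O_\varepsilon(d). \tag{11}
$$
This proves the first bound.

*Averaging over starting slots.* Let $I$ be an interval of UEs. By (10), in each cycle of $N$ jobs the expected number of slots with $i(u)\in I$ is at most $\sum_{i\in I}1/p_i+d/\alpha$.

The difference $\sum_{j\le nN}X_j-(\sigma_{nN+1}-1)$ is nonnegative and has mean at most $d/\alpha$. Therefore $\sigma_{nN+1}/n\to S$ in probability, and
$$
\limsup_{T\to\infty}\frac1T\sum_{u=1}^T\mathbb P(i(u)\in I)\le\frac1S\Big(\sum_{i\in I}\frac1{p_i}+\frac d\alpha\Big).
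$$
Apply this to the intervals $\{i:1/\ell_i>v\}$ and integrate over $0\le v\le1/\alpha$. Apply it also to $\{i:i\le M\}$. The long-run average of $\mathbb E[1/\ell(u)]$ is then at most $\kappa+O((d+M)/N)$.

Since $d/N\le1/y$, the resulting error in (11) is $O(d\ln y\,(1+\ln y)/y)=O(d)$. ∎

### C. Proof of Lemma 5

Let $w(t)=Z(t)/p_{a(t)}$ and $W[u,v)=\sum_{u\le t<v}w(t)$. By (5), the variables $w(t)-1$ are martingale differences, and $0\le w(t)\le1/\alpha$. Write $s(t)=s_{a(t)}(t)$ and
$$
g(t)=s(t)-m(t)=H(t)-h_{a(t)}(t)\ge0 .
$$

Let $\phi(t)$ be either $h_i(t)$ or $W[s_i(t),t)$. Both are stationary, integrable and $\mathcal F_t$-measurable. They satisfy
$$
\phi(1)-\phi(0)=\xi-\phi(0)\,\mathbf 1\{a(0)=i\}\,Z(0),
$$
with $\xi=1$ and $\xi=w(0)$ respectively. Taking expectations and using (5),
$$
\mathbb E\big[h_i(0)\mathbf 1\{a(0)=i\}\big]=\mathbb E\big[W[s_i(0),0)\mathbf 1\{a(0)=i\}\big]=\frac1{p_i}. \tag{12}
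$$
Summing over $i$ gives
$$
\mathbb Eg(0)=\mathcal E,\qquad \mathbb EW[s(0),0)=S. \tag{13}
$$
The first identity is the stationary form of the Bellman computation in [1].

*(a)* The deliveries in $[m(0),0)$ are the latest delivery to each UE together with the superseded ones. Hence $W[m(0),0)=S+Q(0)$, and by (13),
$$
\mathbb EQ(0)=\mathbb EW[m(0),s(0)).
$$
Define the $\mathcal F_v$-measurable variable
$$
\Gamma(v)=\sup_{n\ge0}\big(W[v-n,v)-(1+\varepsilon)n\big).
$$
Then $W[m(0),s(0))\le(1+\varepsilon)g(0)+\Gamma(s(0))$. The Azuma–Hoeffding inequality gives
$$
\mathbb E\Gamma(0)\le\sum_{n\ge1}\frac n\alpha e^{-2\alpha^2\varepsilon^2n}=O_\varepsilon(1).
$$

It remains to show that $\mathbb E\Gamma(s(0))=\mathbb E\Gamma(0)$. For $c>0$, the bounded stationary process $\psi(t)=\min\{\Gamma(s_i(t)),c\}$ satisfies
$$
\psi(1)-\psi(0)=\mathbf 1\{a(0)=i\}\,Z(0)\,\big(\min\{\Gamma(0),c\}-\psi(0)\big).
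$$
Take expectations, use (5), divide by $p_i$ and sum over $i$. Letting $c\to\infty$ gives the equality.

*(b)* Suppose slot $t$ is a repeat in a block starting at $0$. Given $\mathcal F_0$, the first packet of the block to that UE is delivered with probability at least $\alpha$. In that case $h_{a(t)}(t)<d\le N/2$.

The $N$ ages are distinct positive integers, so $H(t)\ge N$, and hence $g(t)\ge N/2$. Summing over the block and using (13),
$$
\frac{\alpha N}{2}\,\mathbb E[\text{number of repeats}]\le d\,\mathcal E .
$$

*(c)* By (12),
$$
\sum_i\frac{f(i)}{p_i}=\mathbb E\big[f(a(0))\,h_{a(0)}(0)\big]\le S\,\mathbb Ef(a(0))+\frac1\alpha\,\mathbb E(H(0)-S)^+ .
$$
Moreover, $\mathbb E(H(0)-S)^+=\mathcal E+\mathbb E(S-H(0))^+$. Since $W[-H(0),0)\ge S$,
$$
(S-H(0))^+\le\max_{0\le n\le S}\big(W[-n,0)-n\big).
$$
The right side is at most twice the largest absolute partial sum of the differences $w(t)-1$ over $[-\lfloor S\rfloor,0)$. By Doob's $L^2$ inequality its mean is $O(\sqrt N)$. Dividing by $S\ge N$ proves (c). ∎
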